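# A Method of Types for Spectral Relative Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral estimator of Bach (2026) bounds the Kullback-Leibler (KL) divergence from below using two moments of a feature map, and is exact for one-hot encodings of a finite alphabet. We show that the distribution-free guarantees of this special case extend to all feature maps with finite second moments. With $m$ features, the spectral divergence between an empirical distribution and its source satisfies the method-of-types bound and the gamma bound of an $m$-letter multinomial, with the same constants. With ridge regularization, the dimension is replaced by the degrees of freedom. No larger lower semicontinuous function of the empirical moments has the same tail exponent. For the spectral estimate of mutual information, we obtain a similar bound under independence, with no moment assumption. Finally, we extend Laplace's rule of succession to closed-form estimators of densities and class probabilities, with estimation error $O(km/n)$ in log-loss for $k$ classes.

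## 1 Introduction

On an alphabet with $m$ letters, the KL divergence $D$ can be controlled without assumptions. If $\hat p$ is the empirical distribution of $n$ independent samples from $q$, the method of types [2] and Agrawal's inequality [3] give, for $t>0$ and $s\in(0,1)$,
$$
\mathbb P\big(nD(\hat p\|q)\geqslant t\big)\leqslant\binom{n+m-1}{m-1}e^{-t},
\qquad
\mathbb E\big[e^{snD(\hat p\|q)}\big]\leqslant(1-s)^{-(m-1)}. \tag{1}
$$
Similarly, Laplace's add-one estimator has expected KL risk at most $\log\frac{n+m}{n+1}$ [4]. None of these bounds deteriorates when some letters are very rare.

**Spectral divergence.** On a general space $\mathcal X$, consider features $\varphi=(1,\psi):\mathcal X\to\mathbb R^m$, with moments $\mu_p=\mathbb E_p[\varphi]$ and $\Sigma_p=\mathbb E_p[\varphi\varphi^\top]$. Let $u$ be the first basis vector, so that $u^\top\varphi=1$, and let $J=I-uu^\top$. For $\lambda\geqslant0$, Bach [1] introduces
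$$
F_\lambda(p\|q)=\int_0^1(\mu_p-\mu_q)^\top\big(\rho\Sigma_p+(1-\rho)\Sigma_q+\lambda J\big)^{-1}(\mu_p-\mu_q)\,(1-\rho)\,d\rho . \tag{2}
$$
It is jointly convex, lies between $0$ and $D(p\|q)$, and is computed from one generalized eigenvalue decomposition. Eq. (2) is the version with an unpenalized constant feature [1, App. F]. Removing or penalizing that feature decreases the value, so our tail bounds cover those versions too.

When $\mathcal X$ has $m$ points and the features span all functions on it, $F_0=D$, and Eq. (1) applies. For other features, the kernel analysis in [1, App. G] requires bounded features, a relative density bounded above and below, and a sample size exceeding the maximal leverage score. These conditions exclude the analogues of rare letters. This leads to our question: *do $m$ arbitrary features behave like an alphabet with $m$ letters?*

The answer is not clear in advance. The statistic depends on about $m^2/2$ empirical moments, and these need not have finite variance.

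**Concentration.** We show in Sec. 3 that Eq. (1) holds as written for $F_0$, for every distribution and every square-integrable feature map. For $\lambda>0$, the exponent $m-1$ becomes the usual degrees of freedom. Conversely, $F_0$ is the largest function of the empirical moments with this tail exponent, which characterizes it without reference to any relaxation.

**Mutual information.** When both marginals are empirical, the relevant null model is a random permutation. Using a bound on permanents of low-rank matrices, we obtain in Sec. 3.3 an exponential tail bound that depends only on the two feature dimensions.

**Density estimation.** In Sec. 4, we add a leverage term or the test point to the closed-form estimators of [1]. This gives oracle inequalities in log-loss with leading constant one, again assuming only second moments.

**Related work.** The constants in Eq. (1) can be improved on finite alphabets [5]. For Gaussian location models, the spectral estimator is analyzed asymptotically in [6]. Under second moments alone, two lines of work are closest to ours.

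- Self-normalized inequalities [7, 8, 9] control quadratic forms like the integrand of Eq. (2) for one value of $\rho$, typically $1/3$. They apply to martingales and can have a better constant in the dimension term. By Jensen's inequality, however, $F_\lambda$ dominates the weighted chi-squared statistic at $\rho=1/3$. That statistic is bounded, while $F_\lambda$ is not.
- Mixture bounds for KL projections onto moment constraints [10] have the optimal tail exponent, but cost $\log n$ per constraint. Here they would give a threshold of order $m^2\log n$, where we obtain $m$.

Several of our tools come from elsewhere. Eq. (3) below is a form of Kosaki's formula [11]. The three-lines theorem has been used to bound quantum relative entropies in [12, 13]. For $s=1$, the second inequality of Prop. 1 is a standard fact on symmetric tensors [14]. The extremal distributions in Prop. 4 follow the reverse-test construction [15]; see [16] for the scalar case. The Gaussian bound on permanents is that of Han and Niles-Weed [17], and Sinkhorn scaling was applied to permanents of small non-negative rank in [18]. Adding the test point and using exchangeability goes back to [19] for least squares and is developed in [4] for log-loss.

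## 2 Properties of the spectral divergence

Let $C_q$ be the covariance matrix of $\psi$ under $q$, and define the degrees of freedom
$$
d_\lambda=\operatorname{tr}\big[C_q(C_q+\lambda I)^{-1}\big]\leqslant m-1 .
$$
We exclude the trivial case $d_\lambda=0$. For $\lambda=0$, some features may be linear combinations of the others on the support of the reference distribution. All our quantities depend only on the span of the features on that support. We therefore discard redundant features, keeping the constant, and assume that the reference moment matrix is invertible. Proofs for this section are in App. A.

### 2.1 Least-squares representation and potentials

For positive semidefinite matrices $S$ and $B$, define
$$
\Phi(S,B)=\int_0^\infty\Big[\frac{u^\top Su}{1+\tau}-\frac1\tau\min_{\theta\in\mathbb R^m}\big\{(u-\theta)^\top S(u-\theta)+\tau\,\theta^\top B\theta\big\}\Big]d\tau. \tag{3}
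$$
The integrand is a supremum of linear functions, so $\Phi$ is jointly convex and positively homogeneous.

For invertible $B$, the minimizer is $\theta_\tau=(S+\tau B)^{-1}Su$. With $g_\tau(x)=\theta_\tau^\top\varphi(x)$, let
$$
v(x;S,B)=\int_0^\infty\Big[\frac1{1+\tau}-\frac{(1-g_\tau(x))^2}{\tau}\Big]d\tau-1,
\qquad
A(x;S,B)=\int_0^\infty g_\tau(x)^2\,d\tau .
$$
For $(S,B)=(\Sigma_p,\Sigma_q)$, the substitution $\tau=(1-\rho)/\rho$ identifies $v$ and $1-A$ with the two potentials of [1, Prop. 2]. Both are quadratic forms in $\varphi(x)$, available in closed form from the generalized eigenvectors of $(S,B)$. We only evaluate $v$ when $\varphi(x)$ is in the range of $S$, where it is finite. The next lemma collects facts that are essentially in [1].

**Lemma 1.** *Let $B$ be invertible, $T=B^{-1/2}SB^{-1/2}$, and $a=B^{1/2}u$.*

*(a) We have $\Phi(S,B)=a^\top(T\log T)a$ and $\int_0^\infty\theta_\tau^\top B\theta_\tau\,d\tau=u^\top Su$.*

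*(b) For $c>0$, $\ \Phi(c\Sigma_p,\Sigma_q+\lambda J)\geqslant c\,[F_\lambda(p\|q)+\log c]$, with equality if $\lambda=0$.*

*(c) We have $e^{v}\leqslant A$. If $S=\sum_i\varphi(x_i)\varphi(x_i)^\top$, then $\Phi(S,B)=\sum_i v(x_i;S,B)$.*

**Whitening.** Let $X=(C_q+\lambda I)^{-1/2}(\psi(x)-\mathbb E_q[\psi])$. Then $(1,X)=L\varphi(x)$ for an invertible matrix $L$ such that $L^\top u=u$ and $L(\Sigma_q+\lambda J)L^\top=I$. Substituting $\theta=L^\top\theta'$ in Eq. (3) and using Lemma 1(b), we get
$$
F_\lambda(\hat p\|q)\leqslant\Phi(T,I),\qquad T=\frac1n\sum_{i=1}^n\binom1{X_i}\binom1{X_i}^{\!\top}. \tag{4}
$$

### 2.2 Domination by squared complex linear models

The expectation of a squared linear function depends only on second moments. Our main tool bounds $e^{sn\Phi}$ by a fixed mixture of products of such squares, with complex coefficients.

Let $\zeta\in\mathbb C^{m-1}$ have independent standard complex Gaussian components, with $\mathbb E|\zeta_l|^2=1$. Let $\gamma$ be an independent gamma variable with shape $n+1$ and scale $1$. We denote by $\omega_s$ the distribution of $\sqrt{s/\gamma}\,\zeta$.

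**Proposition 1 (Domination).** *For any $X_1,\dots,X_n\in\mathbb R^{m-1}$, with $T$ as in Eq. (4), and any $s\in(0,1]$,*
$$
e^{sn\Phi(T,I)}\ \leqslant\ \max_{\theta\in\mathbb C^m,\ \|\theta\|=1}\ \prod_{i=1}^n\Big|1-s+s\,\theta^\top\binom1{X_i}\Big|^2\ \leqslant\ \int\prod_{i=1}^n|1+b^\top X_i|^2\,d\omega_s(b).
$$

For $s=1$, the first inequality says that the spectral divergence is at most the maximal average log-likelihood of the models $|\theta^\top\varphi|^2\,dq$. This replaces about $m^2/2$ real parameters by $m$ complex ones.

We also need one integral. For a positive semidefinite matrix $C$, let $h_j(C)$ be the sum of all monomials of degree $j$ in its eigenvalues. Then $\sum_{j\geqslant0}s^jh_j(C)=\det(I-sC)^{-1}$ when $s\|C\|_{\rm op}<1$. Since the $|\zeta_l|^2$ are independent exponential variables, $\mathbb E(\zeta^*C\zeta)^j=j!\,h_j(C)$. Moreover, $\mathbb E\gamma^{-j}=(n-j)!/n!$ for $j\leqslant n$. The binomial formula gives
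$$
\int(1+b^*Cb)^n\,d\omega_s(b)=\sum_{j=0}^ns^jh_j(C). \tag{5}
$$

## 3 Concentration results

In Secs. 3.1 and 3.2, the moments of $q$ are known, as in goodness-of-fit testing or entropy estimation. In Sec. 3.3, all moments are empirical. See App. B and App. C for proofs.

### 3.1 Known reference moments

**Proposition 2 (Method of types).** *Assume $\mathbb E_q\|\varphi\|^2<\infty$, and let $\hat p$ be the empirical distribution of $n$ independent samples from $q$. For all $\lambda\geqslant0$ and $s\in(0,1)$,*
$$
\mathbb E\big[e^{nF_\lambda(\hat p\|q)}\big]\leqslant\binom{n+m-1}{m-1},
\qquad
\mathbb E\big[e^{snF_\lambda(\hat p\|q)}\big]\leqslant(1-s)^{-d_\lambda}.
$$
*In particular, $\mathbb P\big(nF_\lambda(\hat p\|q)\geqslant t\big)\leqslant(et/d_\lambda)^{d_\lambda}e^{-t}$ for $t>d_\lambda$.*

This contains Eq. (1) and calls for a few comments.

- The dimension term is optimal up to a factor of two. For $\lambda=0$, $2nF_0(\hat p\|q)$ converges in distribution to a chi-squared variable with $d_0$ degrees of freedom, so the exponent cannot be smaller than $d_0/2$.
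- For $\lambda>0$, the second bound extends to features in a separable Hilbert space. Project $\psi$ onto the first vectors of an eigenbasis of $C_q$ and use monotone convergence.
- The proof only uses that $\mathbb E\prod_ig(x_i)\leqslant(\mathbb E_qg)^n$ for all $g\geqslant0$. By Maclaurin's inequality, this also holds for sampling without replacement. Given two samples from the same unknown distribution, the proposition thus applies conditionally, with $q$ the pooled empirical distribution.

A change of measure gives an estimation bound when the data come from another distribution.

**Proposition 3 (Estimation error).** *Assume that $\Sigma_p$, $\Sigma_q$ and $D=D(p\|q)$ are finite, and let $\hat p$ be the empirical distribution of $n$ independent samples from $p$. Let $\sigma^2=\operatorname{var}_p(\log\frac{dp}{dq})$ and $\varepsilon_n=\frac{d_\lambda}{n}\big[2+\log(2+nD/d_\lambda)\big]$. Then*
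$$
F_\lambda(p\|q)\leqslant\mathbb E\,F_\lambda(\hat p\|q)\leqslant D+\varepsilon_n,
$$
$$
\mathbb E\big|F_\lambda(\hat p\|q)-D\big|\leqslant\big[D-F_\lambda(p\|q)\big]+2\varepsilon_n+\frac{2\sigma}{\sqrt n}+\frac4n .
$$

The bound of [1, App. G], which also covers a sampled $q$, contains a term of order $D\sqrt{\mathrm{df}^{\max}(\lambda)\log(n)/n}$, where $\mathrm{df}^{\max}$ is the maximal leverage score. When the moments of $q$ are known, Prop. 3 removes both this term and the boundedness assumptions.

### 3.2 Optimality

One may ask whether a larger statistic of the same moments concentrates equally well. It does not, even if we allow a subexponential prefactor that depends on $q$. Let $\mathcal M=\{S\succcurlyeq0:\ u^\top Su=1\}$.

**Proposition 4 (Maximality).** *Let $\Sigma\in\mathcal M$ be invertible and $U:\mathcal M\to\mathbb R$ lower semicontinuous. Assume that for every finitely supported distribution $q$ of feature vectors in $\{1\}\times\mathbb R^{m-1}$ with $\Sigma_q=\Sigma$, and every $\epsilon>0$, independent samples from $q$ satisfy*
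$$
\limsup_{n\to\infty}\frac1n\log\mathbb P\big(U(\Sigma_{\hat p})>\epsilon\big)\leqslant-\epsilon .
$$
*Then $U(S)\leqslant\Phi(S,\Sigma)$ for all $S\in\mathcal M$. In particular, $U(\Sigma_{\hat p})\leqslant F_0(\hat p\|q)$.*

### 3.3 Mutual information

Consider independent copies $(x_i,y_i)$, $i=1,\dots,n$, of a pair $(x,y)$, and feature maps $\varphi_1,\varphi_2$ of dimensions $m_1,m_2\geqslant2$, each with first component equal to one. The estimator of [1, Sec. 2.3] is
$$
\hat{\mathcal I}=F_\lambda(\hat p\,\|\,\hat p_1\otimes\hat p_2),
$$
for the features $\varphi_2(y)\otimes\varphi_1(x)$, where $\hat p_1,\hat p_2$ are the empirical marginals.

**Proposition 5 (Independence).** *Let $d=m_1m_2-1$. If $x$ and $y$ are independent, then for all $\lambda\geqslant0$ and $s\in(0,1)$,*
$$
\mathbb E\big[e^{sn\hat{\mathcal I}}\big]\leqslant\Big(\frac8{1-s}\Big)^{2d}.
$$
*In particular, $\mathbb P(n\hat{\mathcal I}\geqslant t)\leqslant(4et/d)^{2d}e^{-t}$ for $t>2d$.*

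No moment needs to exist, and no relation between $n$ and $d$ is required.

The choice of divergence matters here. Take $\varphi_1(x)=(1,x)$ and $\varphi_2(y)=(1,y)$, with $x,y$ independent Bernoulli variables of mean $1/n$, for $n\geqslant2$. With probability at least $e^{-2}/n$, one observation equals $(1,1)$ and all others equal $(0,0)$. On this event, $n$ times the Pearson version of the estimator (the statistic of canonical correlation analysis) equals $n/2$. That version therefore has no distribution-free exponential tail. On the same event, $n\hat{\mathcal I}\leqslant1+\log n$.

## 4 Density estimation and softmax regression

We now turn to prediction. Some smoothing is necessary, since on a finite alphabet the unregularized estimator gives probability zero to unseen letters. The following inequality shows how much is needed. Proofs are in App. D.

**Lemma 2 (Adding one observation).** *Let $S\succcurlyeq0$, $B\succ0$, and $K(x)=\varphi(x)^\top B^{-1}\varphi(x)$. For all $x$,*
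$$
\exp v\big(x;S+\varphi(x)\varphi(x)^\top,B\big)\leqslant A(x;S,B)+3K(x).
$$

**Relative densities.** Given independent samples $x_1,\dots,x_n$ from $p$, let $S=\sum_i\varphi(x_i)\varphi(x_i)^\top$ and $B=\Sigma_q+\lambda J$. We estimate $dp/dq$ by
$$
\hat r(x)\ \propto\ A(x;S,B)+3K(x),\qquad\mathbb E_q[\hat r]=1 .
$$
This is a positive quadratic form in $\varphi(x)$, whose normalizing constant is computed from $\Sigma_q$. On a finite alphabet with $\lambda=0$, it is the add-three rule.

**Proposition 6.** *If $\Sigma_p$, $\Sigma_q$ and $D(p\|q)$ are finite, then*
$$
\mathbb E\,D(p\|\hat rq)\leqslant D(p\|q)-F_\lambda(p\|q)+\log\frac{n+3(1+d_\lambda)}{n+1}.
$$

**Class probabilities.** Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, with $y\in\{1,\dots,k\}$. Denote by $\pi_j>0$ the class probabilities, by $p_j$ the class-conditional distributions, and by $q$ the marginal distribution of $x$. All are unknown. For a test input $x$, let
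$$
S_j=\sum_{i:\,y_i=j}\varphi(x_i)\varphi(x_i)^\top,\qquad
B_x=\sum_{j=1}^kS_j+\varphi(x)\varphi(x)^\top+(n+1)\lambda J,
$$
$$
\hat v_j(x)=v\big(x;S_j+\varphi(x)\varphi(x)^\top,B_x\big),\qquad\hat p(j|x)\propto e^{\hat v_j(x)} .
$$
Each prediction takes $k$ generalized eigenvalue decompositions and no iterative optimization. On a finite alphabet with $\lambda=0$, this is exactly Laplace's rule.

Let $\mathcal I=\sum_j\pi_jD(p_j\|q)$ be the mutual information, and $\mathcal I_\lambda=\sum_j\pi_jF_\lambda(p_j\|q)$ its spectral lower bound.

**Proposition 7.** *If $\mathbb E_q\|\varphi\|^2<\infty$, then, in expectation over the data and an independent test input,*
$$
\mathbb E\,D\big(p(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\leqslant\mathcal I-\mathcal I_\lambda+\frac{3(k-1)(1+d_\lambda)}{n+1}.
$$

In both propositions, the first difference is the population gap of the spectral relaxation, and the last term is the entire cost of sampling. For $\lambda=0$, this cost is at most $3(k-1)m/(n+1)$ in Prop. 7. This is within a factor of six of the asymptotic risk $(k-1)m/(2n)$ of efficient estimators on a finite alphabet.

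The logistic-regression bound of [4] depends on the norms of the features and of the comparator, while Prop. 7 depends on neither. The benchmarks differ, however: we do not compare with the best linear logistic model.

## 5 Conclusion

For the spectral divergence, $m$ square-integrable features satisfy the classical concentration bounds of an $m$-letter alphabet, and its prediction bounds up to constants.

Three questions remain open. We do not know whether finite alphabets are exactly the worst case in Prop. 2, or what the best exponent between $d_0/2$ and $d_0$ is. Prop. 5 depends on the feature dimensions rather than on degrees of freedom. The bounds of Sec. 4 are only proved in expectation.

## References

[1] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

[2] I. Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44(6), 1998.

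[3] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

[4] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

[5] F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Transactions on Information Theory*, 67(1), 2021.

[6] F. Bach. Regularized variational and spectral log-density-ratio estimation in the Gaussian location model. arXiv:2607.01895, 2026.

[7] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

[8] B. Bercu and T. Touati. New insights on concentration inequalities for self-normalized martingales. *Electronic Communications in Probability*, 24, 2019.

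[9] B. Chugg and A. Ramdas. A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483, 2025.

[10] S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, 2021.

[11] H. Kosaki. Relative entropy of states: a variational expression. *Journal of Operator Theory*, 16, 1986.

[12] M. M. Wilde. Recoverability in quantum information theory. *Proceedings of the Royal Society A*, 471, 2015.

[13] D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 352, 2017.

[14] A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595, 2013.

[15] K. Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722, 2013.

[16] T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5), 2020.

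[17] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[18] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. In *Conference on Learning Theory*, 2021.

[19] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1), 2002.

[20] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2), 1964.

## A Proof of properties from Sec. 2

### A.1 Least-squares representation (Lemma 1)

**(a)** We have $B^{1/2}\theta_\tau=T(T+\tau I)^{-1}a$, and the minimum in Eq. (3) equals $\tau a^\top T(T+\tau I)^{-1}a$. Since $u^\top Su=a^\top Ta$, the two claims follow from
$$
\int_0^\infty\Big(\frac t{1+\tau}-\frac t{t+\tau}\Big)d\tau=t\log t,\qquad\int_0^\infty\frac{t^2}{(t+\tau)^2}\,d\tau=t .
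$$

**(b)** Take $S=\Sigma_p+\lambda J$ and $B=\Sigma_q+\lambda J$. Then $\mu_p-\mu_q=(S-B)u=B^{1/2}(T-I)a$ and $a^\top a=a^\top Ta=1$. The identity
$$
\int_0^1\frac{(t-1)^2(1-\rho)}{\rho t+1-\rho}\,d\rho=t\log t-t+1
$$
gives $F_\lambda(p\|q)=\Phi(S,B)$. Removing $\lambda J$ from $S$ leaves $u^\top Su$ unchanged and decreases the minimum in Eq. (3), which proves the case $c=1$. The general case follows because (a) implies $\Phi(cS,B)=c\,\Phi(S,B)+(c\log c)\,u^\top Su$.

**(c)** By the Cauchy-Schwarz inequality, for $g\in\mathbb R$ and $c,t>0$,
$$
\frac{(1-g)^2}{c}+\frac{g^2}{t}\geqslant\frac1{c+t}. \tag{6}
$$
Taking $c=\tau$ and integrating gives $v\leqslant\log t-1+A/t$. Minimizing over $t$ gives $e^v\leqslant A$.

If $S$ is a sum of $n$ terms $\varphi(x_i)\varphi(x_i)^\top$, then $u^\top Su=n$ and $(u-\theta_\tau)^\top S(u-\theta_\tau)=\sum_i(1-g_\tau(x_i))^2$. By Eq. (3) and (a), $\Phi(S,B)=\sum_i(v(x_i)+1)-n$. ∎

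### A.2 Domination (Prop. 1)

**First inequality.** Write $\phi_i=(1,X_i)$. For $z\in\mathbb C$, define $T^z$ and $\log T$ on the range of $T$, and set them to zero on its null space. The function
$$
\Psi(z)=\prod_{i=1}^n\big(1-s+s\,\phi_i^\top T^zu\big)
$$
is entire, real on the real axis, and bounded on the strip $0\leqslant\operatorname{Re}z\leqslant1/2$.

Each $\phi_i$ is in the range of $T$, so $\phi_i^\top T^0u=1$. Since $\frac1n\sum_i\phi_i=Tu$,
$$
\Psi(0)=1,\qquad\Psi'(0)=sn\,u^\top(T\log T)u=sn\,\Phi(T,I).
$$

If $\operatorname{Re}z=0$, then $\frac1n\sum_i|\phi_i^\top T^zu|^2=u^\top T^{\bar z}TT^zu=u^\top Tu=1$. The arithmetic-geometric mean inequality and the convexity of $|\cdot|^2$ give
$$
|\Psi(z)|^{2/n}\leqslant\frac1n\sum_{i=1}^n\big(1-s+s|\phi_i^\top T^zu|^2\big)=1 .
$$
If $\operatorname{Re}z=1/2$, then $\|T^zu\|^2=u^\top Tu=1$. Hence $|\Psi(z)|^2\leqslant M$, where $M$ is the maximum in the statement.

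Hadamard's three-lines theorem states that, for a bounded holomorphic function on a closed strip, the supremum of its modulus on vertical lines is log-convex. It gives $|\Psi(t)|\leqslant M^t$ for $t\in[0,1/2]$. Both sides equal one at $t=0$, so $\Psi'(0)\leqslant\log M$, which is the claim.

**Second inequality.** Write $P(b)=\prod_i(1+b^\top X_i)=\sum_{|\alpha|\leqslant n}c_\alpha b^\alpha$, and let $\binom n\alpha=\frac{n!}{\alpha!\,(n-|\alpha|)!}$. Under $\omega_s$, the monomials of degree at most $n$ are orthogonal, by invariance under phase rotations of each coordinate. Their squared norms are
$$
\int|b^\alpha|^2\,d\omega_s(b)=s^{|\alpha|}\,\alpha!\;\mathbb E\gamma^{-|\alpha|}=s^{|\alpha|}\Big/\binom n\alpha .
$$
By the Cauchy-Schwarz inequality and the multinomial formula, for any $(b_0,b)\in\mathbb C\times\mathbb C^{m-1}$,
$$
\prod_{i=1}^n|b_0+b^\top X_i|^2=\Big|\sum_\alpha c_\alpha b_0^{n-|\alpha|}b^\alpha\Big|^2\leqslant\Big(|b_0|^2+\frac{\|b\|^2}{s}\Big)^n\int|P|^2\,d\omega_s .
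$$
For a unit vector $\theta=(\theta_0,\theta')$, take $b_0=1-s+s\theta_0$ and $b=s\theta'$. Then
$$
|b_0|^2+\|b\|^2/s\leqslant1-s+s|\theta_0|^2+s\|\theta'\|^2=1,
$$
which concludes the proof. ∎

## B Proof of concentration results with known reference moments

### B.1 Method of types (Prop. 2)

The whitened vector $X$ has mean zero and covariance $C=C_q(C_q+\lambda I)^{-1}\preccurlyeq I$. Thus $\mathbb E|1+b^\top X|^2=1+b^*Cb$. Combining Eq. (4), Prop. 1, independence and Eq. (5), we get, for $s\in(0,1]$,
$$
\mathbb E\big[e^{snF_\lambda(\hat p\|q)}\big]\leqslant\sum_{j=0}^ns^jh_j(C).
$$
For $s=1$, the sum is at most the number of monomials of degree at most $n$ in $m-1$ variables, which is $\binom{n+m-1}{m-1}$.

For $s<1$, the sum is at most $\det(I-sC)^{-1}$. By concavity, $\log(1-sc)\geqslant c\log(1-s)$ for $c\in[0,1]$, so this is at most $(1-s)^{-\operatorname{tr}C}$. The tail bound is Markov's inequality with $s=1-d_\lambda/t$. ∎

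### B.2 Estimation error (Prop. 3)

Write $\hat F=F_\lambda(\hat p\|q)$. Convexity gives $\mathbb E\hat F\geqslant F_\lambda(p\|q)$. Let
$$
\hat D=\frac1n\sum_{i=1}^n\log\frac{dp}{dq}(x_i),\qquad Z=n(s\hat F-\hat D)+d_\lambda\log(1-s).
$$
By a change of measure and Prop. 2, $\mathbb E e^Z\leqslant1$. Hence $\mathbb EZ\leqslant0$ and $\mathbb EZ_+\leqslant1$.

Take $\xi=nD/d_\lambda$ and $s=\frac{1+\xi}{2+\xi}\geqslant\frac12$. Since $\log(2+\xi)\leqslant1+\xi$,
$$
\hat F-D=\frac1s\Big(\hat D-D+\frac Zn\Big)+\frac{d_\lambda}n\Big[\log(2+\xi)+\frac{\xi+\log(2+\xi)}{1+\xi}\Big]\leqslant\frac1s\Big(\hat D-D+\frac Zn\Big)+\varepsilon_n .
$$
Taking expectations gives $\mathbb E\hat F\leqslant D+\varepsilon_n$. Since $\mathbb E(\hat D-D)_+\leqslant\sigma/(2\sqrt n)$, we also get
$$
\mathbb E(\hat F-D)_+\leqslant\frac{\sigma}{\sqrt n}+\frac2n+\varepsilon_n .
$$
We conclude with $\mathbb E|\hat F-D|=2\,\mathbb E(\hat F-D)_++D-\mathbb E\hat F$. ∎

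### B.3 Maximality (Prop. 4)

After whitening, we may assume $\Sigma=I$. Suppose first that $S\in\mathcal M$ has an orthonormal eigenbasis $w_1,\dots,w_m$, with eigenvalues $t_i$, such that all $a_i=u^\top w_i$ are non-zero.

On the $m$ distinct points $w_i/a_i\in\{1\}\times\mathbb R^{m-1}$, let $q$ have weights $a_i^2$ and $p$ have weights $t_ia_i^2$. Both are probability distributions, and
$$
\Sigma_q=I,\qquad\Sigma_p=S,\qquad D(p\|q)=\sum_{i=1}^ma_i^2\,t_i\log t_i=\Phi(S,I).
$$
Suppose that $U(S)>\epsilon>\Phi(S,I)$. By lower semicontinuity, the distributions $p'$ on these points with $U(\Sigma_{p'})>\epsilon$ form an open set containing $p$. By Sanov's lower bound [2], $\hat p$ falls in such a set with probability at least $e^{-nD(p\|q)-o(n)}$. This contradicts the assumption, so $U(S)\leqslant\Phi(S,I)$.

Such matrices are dense in $\mathcal M$: conjugate any $S$ by a generic rotation close to the identity, then rescale. Since $U$ is lower semicontinuous and $\Phi(\cdot,I)$ is continuous, the inequality extends to all of $\mathcal M$. ∎

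## C Proof of the bound for mutual information

For $G\in\mathbb R^{n\times n}$, let $\langle G\rangle$ be the average of its entries, and $\operatorname{per}G=\sum_\sigma\prod_iG_{i\sigma(i)}$ its permanent. Operations inside $\langle\cdot\rangle$ are entrywise.

### C.1 Permanents of low-rank matrices

**Lemma 3.** *Let $G$ have non-negative entries and $\langle G\rangle=1$. Assume that its columns lie in a subspace of dimension $R$ containing the constant vectors, and let $\Delta=\langle(1-\sqrt G)^2\rangle$. For all $\epsilon\in(0,1/16]$,*
$$
\frac{\operatorname{per}G}{n!}\leqslant\epsilon^{-(R-1)}e^{8\epsilon n\Delta}.
$$

*Proof.* Replacing each entry by $(G_{ij}+\delta)/(1+\delta)$ and letting $\delta\to0$, we may assume that all entries are positive.

**Scaling.** By Sinkhorn's theorem [20], there are positive numbers $f_i,f'_j$ such that $\Gamma_{ij}=f_iG_{ij}f'_j$ has all row and column averages equal to one. Let
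$$
\kappa=\langle\Gamma\log(\Gamma/G)\rangle=\frac1n\sum_{i=1}^n\log(f_if_i').
$$
Then $\operatorname{per}G=e^{-n\kappa}\operatorname{per}\Gamma$. Since the KL divergence dominates the squared Hellinger distance, $\kappa\geqslant\langle(\sqrt\Gamma-\sqrt G)^2\rangle$.

Let $\chi_{ij}=1$ if $\Gamma_{ij}<\epsilon$, and $\chi_{ij}=0$ otherwise. As $\sqrt\epsilon\leqslant1/4$,
$$
\langle\chi\rangle\leqslant\frac{16}9\big\langle(1-\sqrt\Gamma)^2\big\rangle\leqslant\frac{32}9(\Delta+\kappa). \tag{7}
$$

**Creating a spectral gap.** Let $r_i$ and $c_j$ be the row and column averages of $\chi$. Take $a,b\in\mathbb R^n$ with $\sum_ia_i=0$. Using $\Gamma_{ij}\geqslant\epsilon(1-\chi_{ij})$ and $(a_i-b_j)^2\leqslant2a_i^2+2b_j^2$,
$$
\|a\|^2+\|b\|^2-\frac2na^\top\Gamma b=\frac1n\sum_{i,j}\Gamma_{ij}(a_i-b_j)^2\geqslant\epsilon\sum_i(1-2r_i)a_i^2+\epsilon\sum_j(1-2c_j)b_j^2 .
$$
With $\alpha_i=1+\frac{2\epsilon}{1-\epsilon}r_i$ and $\beta_j=1+\frac{2\epsilon}{1-\epsilon}c_j$, this reads
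$$
\frac2na^\top\Gamma b\leqslant(1-\epsilon)\Big(\sum_i\alpha_ia_i^2+\sum_j\beta_jb_j^2\Big).
$$
Define $Q_{ij}=\Gamma_{ij}/(n\sqrt{\alpha_i\beta_j})$. The last inequality shows that $Q^\top$ has norm at most $1-\epsilon$ on a hyperplane, so the second singular value of $Q$ is at most $1-\epsilon$. The first is at most one, since $\Gamma/n$ is doubly stochastic and $\alpha_i,\beta_j\geqslant1$. The rank of $Q$ is at most $R$.

By Eq. (7) and $\frac{32}{15}\cdot\frac{32}9\leqslant8$,
$$
\frac{\operatorname{per}\Gamma}{\operatorname{per}(nQ)}=\prod_{i=1}^n\sqrt{\alpha_i\beta_i}\leqslant\exp\Big(\frac{2\epsilon}{1-\epsilon}\,n\langle\chi\rangle\Big)\leqslant e^{8\epsilon n(\Delta+\kappa)} .
$$

**Gaussian representation.** This step follows [17]. Write a thin singular value decomposition $Q=V\Lambda W^\top$. For a standard complex Gaussian vector $\zeta$, let $\xi=\sqrt n\,V\Lambda^{1/2}\zeta$ and $\xi'=\sqrt n\,W\Lambda^{1/2}\zeta$.

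By Wick's formula, $\mathbb E\prod_i\xi_i\overline{\xi_i'}$ is the permanent of the matrix $(\mathbb E\,\xi_i\overline{\xi'_j})_{i,j}=nQ$. We also have $\|\xi\|^2=\|\xi'\|^2=n\,\zeta^*\Lambda\zeta$. The arithmetic-geometric mean inequality therefore gives
$$
\operatorname{per}(nQ)\leqslant\mathbb E(\zeta^*\Lambda\zeta)^n=n!\,h_n(\Lambda)\leqslant n!\prod_{l\geqslant2}(1-\Lambda_{ll})^{-1}\leqslant n!\,\epsilon^{-(R-1)},
$$
where the second inequality uses $\Lambda_{11}\leqslant1$.

Altogether, $\operatorname{per}G\leqslant n!\,\epsilon^{-(R-1)}e^{8\epsilon n\Delta}e^{-(1-8\epsilon)n\kappa}$, and the last factor is at most one. ∎

### C.2 Independence (Prop. 5)

Since $F_\lambda\leqslant F_0$, we take $\lambda=0$. By symmetry, assume $m_1\leqslant m_2$. Permuting the $y_i$ does not change the distribution of the data. It thus suffices to fix all $x_i$ and $y_j$, and to prove the bound for the pairs $(x_i,y_{\sigma(i)})$, with $\sigma$ a uniform permutation.

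The reference distribution $\hat p_1\otimes\hat p_2$ is now fixed. Let $X_{ij}$ be the whitened feature vector of $(x_i,y_j)$. Over the $n^2$ pairs, these vectors have mean zero and identity covariance, and their dimension is at most $d$.

Fix a complex vector $b$, let $r=\|b\|^2$, and set
$$
G_{ij}=\frac{|1+b^\top X_{ij}|^2}{1+r}.
$$
Then $\langle G\rangle=1$. For each $j$, $G_{ij}$ is a real quadratic form in $\varphi_1(x_i)$, and these forms include the constants. Lemma 3 thus applies with $R\leqslant m_1(m_1+1)/2\leqslant d+1$.

By the triangle inequality, $\langle\sqrt G\rangle\geqslant(1+r)^{-1/2}\geqslant(1+r)^{-1}$. Hence $\Delta=2-2\langle\sqrt G\rangle\leqslant2r/(1+r)$. Using the convexity of the exponential in the last step,
$$
\mathbb E_\sigma\prod_{i=1}^n|1+b^\top X_{i\sigma(i)}|^2=(1+r)^n\frac{\operatorname{per}G}{n!}\leqslant\epsilon^{-d}\Big[(1+r)e^{16\epsilon r/(1+r)}\Big]^n\leqslant\epsilon^{-d}\big(1+e^{16\epsilon}r\big)^n .
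$$

Take $\epsilon=(1-s)/32$. Then $e^{16\epsilon}\leqslant(1-16\epsilon)^{-1}=2/(1+s)$, so $1-se^{16\epsilon}\geqslant(1-s)/2$. By Eq. (4), Prop. 1, and Eq. (5) with $C=e^{16\epsilon}I$,
$$
\mathbb E_\sigma\big[e^{sn\hat{\mathcal I}}\big]\leqslant\epsilon^{-d}\big(1-se^{16\epsilon}\big)^{-d}\leqslant\Big(\frac8{1-s}\Big)^{2d}.
$$
The tail bound follows with $s=1-2d/t$. ∎

## D Proof of the prediction bounds

### D.1 Adding one observation (Lemma 2)

Fix $x$, and write $\phi=\varphi(x)$, $K=K(x)>0$ and $A=A(x;S,B)$. A superscript $+$ refers to the pair $(S+\phi\phi^\top,B)$.

We have $1-g_\tau=\tau u^\top B(S+\tau B)^{-1}\phi$. By the Sherman-Morrison formula,
$$
1-g_\tau^+=\frac{1-g_\tau}{1+\phi^\top(S+\tau B)^{-1}\phi},\qquad\text{with}\quad0\leqslant\phi^\top(S+\tau B)^{-1}\phi\leqslant\frac K\tau .
$$
For $t>0$, Eq. (6) with $c=(\tau+K)^2/\tau$ gives
$$
\frac{(1-g^+_\tau)^2}\tau\geqslant\frac{\tau(1-g_\tau)^2}{(\tau+K)^2}\geqslant\frac{\tau}{(\tau+K)^2+t\tau}-\frac{g_\tau^2}t .
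$$
Define $\beta\in(0,1)$ by $t=K(1-\beta)^2/\beta$, so that $(\tau+K)^2+t\tau=(\tau+K\beta)(\tau+K/\beta)$. Integrating by partial fractions,
$$
v^++1-\frac At\leqslant\int_0^\infty\Big[\frac1{1+\tau}-\frac\tau{(\tau+K\beta)(\tau+K/\beta)}\Big]d\tau=\log\frac K\beta+\frac{2\beta^2\log(1/\beta)}{1-\beta^2}.
$$
The first term on the right equals $\log t-2\log(1-\beta)$, which is at most $\log t+2\beta/(1-\beta)$. The second is at most $\beta$, because $2\log(1/\beta)\leqslant1/\beta-\beta$. Their sum is therefore at most
$$
\log t+\frac{3\beta}{(1-\beta)^2}=\log t+\frac{3K}t .
$$
Taking $t=A+3K$ gives $v^+\leqslant\log(A+3K)$. ∎

### D.2 Relative densities (Prop. 6)

By Lemma 1(a) and $\Sigma_q\preccurlyeq B$, we have $\mathbb E_q[A(\cdot\,;S,B)]\leqslant n$. After whitening, $K=1+\|X\|^2$, so $K\geqslant1$ and $\mathbb E_q[K]=1+d_\lambda$. The normalizing constant of $\hat r$ is thus at most $n+3(1+d_\lambda)$.

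Let $N=n+1$, draw an independent $x_N$ from $p$, and let $\bar S=\sum_{i\leqslant N}\varphi(x_i)\varphi(x_i)^\top$. The variables
$$
Y_i=\log\Big[A\big(x_i;\bar S-\varphi(x_i)\varphi(x_i)^\top,B\big)+3K(x_i)\Big]
$$
are non-negative and identically distributed. By Lemmas 2 and 1(c), $\sum_iY_i\geqslant\Phi(\bar S,B)$. Jensen's inequality and Lemma 1(b) give
$$
\mathbb EY_N\geqslant\frac1N\Phi(N\Sigma_p,B)\geqslant F_\lambda(p\|q)+\log N .
$$
Hence $\mathbb E\log\hat r(x_N)\geqslant F_\lambda(p\|q)-\log\frac{n+3(1+d_\lambda)}{n+1}$. We conclude with $D(p\|\hat rq)=D(p\|q)-\mathbb E_p[\log\hat r]$. ∎

### D.3 Class probabilities (Prop. 7)

Let $N=n+1$, and let $(x_N,y_N)$ be the test pair. The matrices
$$
\bar S_j=\sum_{i\leqslant N:\,y_i=j}\varphi(x_i)\varphi(x_i)^\top\qquad\text{and}\qquad B=B_{x_N}
$$
are symmetric functions of the $N$ pairs. Let $v_j$ and $A_j$ be the potentials of $(\bar S_j,B)$, and let $K_i=\varphi(x_i)^\top B^{-1}\varphi(x_i)$.

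**Bounding the normalizing constant.** For $j=y_N$, we have $\hat v_j(x_N)=v_j(x_N)$, and Lemma 1(c) gives $e^{\hat v_j(x_N)}\leqslant A_j(x_N)$. For $j\neq y_N$, we have $\bar S_j=S_j$, and Lemma 2 gives $e^{\hat v_j(x_N)}\leqslant A_j(x_N)+3K_N$. Using $\log t\leqslant t-1$,
$$
\log\hat p(y_N|x_N)\geqslant W_N-3(k-1)K_N,\qquad\text{where}\quad W_i=v_{y_i}(x_i)+1-\sum_{j=1}^kA_j(x_i).
$$

**Exchangeability.** Since $\sum_{i\leqslant N}\varphi(x_i)\varphi(x_i)^\top\preccurlyeq B$, Lemma 1(a) gives $\sum_iA_j(x_i)\leqslant u^\top\bar S_ju$. These upper bounds sum to $N$ over $j$. With Lemma 1(c), we obtain $\sum_iW_i\geqslant\sum_j\Phi(\bar S_j,B)$.

The $W_i$ are identically distributed, and non-positive because $v+1\leqslant e^v\leqslant A$. By homogeneity, Jensen's inequality and Lemma 1(b),
$$
\mathbb EW_N\geqslant\sum_{j=1}^k\Phi(\pi_j\Sigma_{p_j},\Sigma_q+\lambda J)\geqslant\mathcal I_\lambda+\sum_{j=1}^k\pi_j\log\pi_j .
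$$

**Leverage term.** Let $\hat\Sigma$ be the second-moment matrix of the $N$ inputs. By exchangeability,
$$
N\,\mathbb EK_N=\mathbb E\operatorname{tr}\big[\hat\Sigma(\hat\Sigma+\lambda J)^{-1}\big].
$$
For $\lambda>0$, the trace equals $m-\lambda\operatorname{tr}[J(\hat\Sigma+\lambda J)^{-1}]$, which is concave in $\hat\Sigma$. Its expectation is thus at most $\operatorname{tr}[\Sigma_q(\Sigma_q+\lambda J)^{-1}]=1+d_\lambda$. For $\lambda=0$, the trace is the rank of $\hat\Sigma$, which is at most $1+d_0$.

Combining the three steps, with $H$ denoting Shannon entropy,
$$
\mathbb E\big[-\log\hat p(y_N|x_N)\big]\leqslant H(y)-\mathcal I_\lambda+\frac{3(k-1)(1+d_\lambda)}{n+1}.
$$
Subtracting $H(y|x)=H(y)-\mathcal I$ from both sides gives the result. ∎
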